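# Estimation of Spectral Risk Measures with One Moving Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature estimates of a spectral risk measure (SRM) need more and more quantiles as the required error shrinks. We ask how many quantiles an estimator must hold at any one time, and show that one suffices. Our scheme reads i.i.d. samples once, and stores a running sum and a single quantile estimate whose confidence level rises with time. Under a moment bound of order $p\in(1,2]$, it is minimax optimal up to universal constants for every coherent SRM, even among estimators with unlimited memory. No density or smoothness is assumed. For bounded risk-aversion functions, a refinement attains the asymptotic variance of the empirical SRM with $O(\log n)$ bits.

## 1 Introduction

Value-at-risk (VaR) and conditional value-at-risk (CVaR) assess a loss $X$ at a single confidence level. A spectral risk measure [1] combines all levels:
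$$
\mathrm S_\varphi(X)=\int_0^1\varphi(\beta)\,\mathrm V_\beta(X)\,d\beta. \tag{1}
$$
Here $\mathrm V_\beta$ is the $\beta$-quantile. The risk-aversion function $\varphi$ is non-negative, non-decreasing and of unit integral, which makes (1) coherent.

Pandey, Prashanth and Bhat [15] estimate (1) by applying the trapezoidal rule to empirical quantiles. For accuracy $\epsilon$, their bounded-support analysis uses order $1/\epsilon$ quantiles, or order $1/\sqrt\epsilon$ under extra smoothness, all read from the sorted sample. CVaR, in contrast, can be estimated recursively from one quantile. Since a general SRM involves a continuum of quantiles, it is natural to ask whether the number held in memory must grow with the accuracy.

We show that it need not, because the quadrature can be carried out in time, with one sample per node. Our contributions are threefold. First, we give a recursion with two real registers, and prove exponential concentration for it under a tail condition alone. Second, for non-negative losses with $\mathbb EX^p\le\sigma^p$, $p\in(1,2]$, we show that the best error achievable from $n$ samples with confidence $1-\delta$ is, up to universal constants,
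$$
\sigma\left(\int_{1-\log(1/\delta)/n}^1\varphi(\beta)^q\,d\beta\right)^{1/q},\qquad q=\frac p{p-1}, \tag{2}
$$
and that two registers attain it. The function $\varphi$ may be discontinuous and unbounded. Third, for bounded $\varphi$, we match even the asymptotic variance of the empirical SRM using $O(\log n)$ bits.

The closest concentration results for SRMs rely on a stored empirical distribution. Prashanth and Bhat [16] treat bounded $\varphi$ through the Wasserstein distance. Holland and Haress [10] obtain sub-Gaussian deviations under a second moment, but for Lipschitz $\varphi$, which excludes CVaR and all unbounded weights. Kania [11] allows unbounded $\varphi$ on a bounded support, with a gap between the upper and lower bounds. For CVaR with a locally Lipschitz quantile function, Bartl and Eckstein [3] give a finer, distribution-dependent bound, which ours does not subsume. We are not aware of (2) in the literature for general $\varphi$, even without a memory constraint.

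Among streaming methods, quantile summaries [9] store at least order $1/\epsilon$ values for rank accuracy $\epsilon$. Chien, Ligett and McGregor [6] study small-space estimation of statistics that are robust to outliers, which an SRM of an unbounded loss is not. A mixture of $k$ CVaRs can be obtained by loss minimization jointly with its $k$ quantiles [8].

Our scheme builds on the VaR–CVaR recursion of Bardou, Frikha and Pagès [2] (see also [4]). They already let the level move towards a fixed target, in order to initialize importance sampling. Here the whole path of levels serves as the quadrature rule. The analysis adapts Zinkevich's dynamic regret argument [20]. The key point is that the target quantile moves monotonically, so that a moment of $X$ bounds the entire cost of following it.

Section 2 fixes notation. Section 3 gives the basic scheme, Section 4 establishes minimax optimality, and Section 5 treats asymptotic efficiency. Section 6 contains the proofs, and Section 7 concludes.

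## 2 Preliminaries

Let $F$ be the distribution function of $X$, and let $G=1-F$ and $\mathrm V_\beta=\inf\{x:F(x)\ge\beta\}$. We write $\mathrm S=\mathrm S_\varphi(X)$ and $[x]^+=\max(x,0)$. The Lebesgue measure of a set $J$ is $|J|$, and $C$ denotes a universal constant. Our results for non-negative $X$ do not use $\int\varphi=1$, and we also apply them to unnormalized weights.

Define the non-increasing function
$$
u(s)=|\{\beta\in[0,1):\varphi(\beta)>s\}|,\qquad s\ge0.
$$
Monotonicity of $\varphi$ gives
$$
s<\varphi(1-a)\ \Rightarrow\ u(s)\ge a,\qquad s\ge\varphi(1-a)\ \Rightarrow\ u(s)\le a. \tag{3}
$$
For $X\ge0$, set $\mathrm V_0=0$ and $T(a)=\int_{1-a}^1\mathrm V_\beta\,d\beta$. By Fubini's theorem,
$$
T(a)=\int_0^\infty\min(a,G(x))\,dx=a\mathrm V_{1-a}+\mathbb E[X-\mathrm V_{1-a}]^+,\qquad \mathrm S=\int_0^\infty T(u(s))\,ds. \tag{4}
$$
These are the Rockafellar–Uryasev formula [17] and the representation of an SRM as a mixture of CVaRs [1, 12].

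The samples $X_1,X_2,\dots$ are i.i.d. copies of $X$, and their number is known in advance. *Memory* means the state carried from one sample to the next, apart from the time index. The function $\varphi$ and the tuning parameters are part of the algorithm.

## 3 Distributions with a finite second moment

### 3.1 Estimation scheme

The scheme takes a scale $\sigma>0$, a tail parameter $\gamma\in[0,1/2]$ and a confidence parameter $\rho\in[1/n,1]$. Set
$$
K=\varphi(1-\rho),\qquad A=\int_0^Ku(s)^\gamma ds,\qquad B=\sigma\rho^{\gamma-1/2},\qquad\theta=\frac\sigma{\sqrt n}.
$$
If $K=0$, the estimate is $0$. Otherwise let $u_t=u(s_t)$, where $s_t\in[0,K)$ solves $\int_0^{s_t}u(s)^\gamma ds=(t-1)A/n$. By (3), $1\ge u_1\ge\dots\ge u_n\ge\rho$.

With $Y_t=\min(X_t,B)$ and $x_1=0$, compute
$$
x_{t+1}=\left[x_t+\theta u_t^\gamma\left(\frac{\mathbb I\{Y_t>x_t\}}{u_t}-1\right)\right]^+, \tag{5}
$$
$$
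\widehat{\mathrm S}_n=\frac An\sum_{t=1}^nu_t^{-\gamma}\left(u_tx_t+[Y_t-x_t]^+\right). \tag{6}
$$
The iterate $x_t$ follows the quantile at level $1-u_t$. Only $x_t$ and the partial sum in (6) are stored. For $\gamma=0$, Appendix A shows that $O(\log n)$ bits suffice.

### 3.2 Concentration bounds

We use the following tail condition.

**(A1)** $X\ge0$ and $\displaystyle\int_{\{x\ge0:\,G(x)>0\}}2x\,G(x)^{1-2\gamma}\,dx\le\sigma^2$.

For $\gamma=0$ this says $\mathbb EX^2\le\sigma^2$, and for $\gamma=1/2$ it says $X\le\sigma$ a.s. Non-negative sub-Gaussian and sub-exponential losses satisfy it for every $\gamma<1/2$, with a suitable $\sigma$.

**Theorem 1 (SRM concentration: two registers).** *Under (A1), the estimate (6) satisfies*
$$
\mathbb P\left(|\widehat{\mathrm S}_n-\mathrm S|>8\sigma R_\gamma(\rho)\right)\le2e^{-n\rho},\qquad R_\gamma(\rho)=\int_0^\infty u(s)^\gamma\sqrt{\min(u(s),\rho)}\,ds.
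$$

*Proof.* See Section 6.1.

If $\varphi\le C_1$, then $R_0(\rho)\le C_1\sqrt\rho$. For $8\sigma C_1/\sqrt n\le\epsilon\le8\sigma C_1$, the choice $\rho=(\epsilon/(8\sigma C_1))^2$ therefore gives
$$
\mathbb P\left(|\widehat{\mathrm S}_n-\mathrm S|>\epsilon\right)\le2\exp\left(-\frac{n\epsilon^2}{64\sigma^2C_1^2}\right)
$$
for every $X\ge0$ with $\mathbb EX^2\le\sigma^2$. Unlike the bounds in [15] and [10], this involves neither a density nor a derivative of $\varphi$.

## 4 Heavy-tailed distributions

Let $p\in(1,2]$ and $q=p/(p-1)$, and assume $\int\varphi^q<\infty$. Without this assumption, a finite $p$th moment does not imply $\mathrm S<\infty$. Define
$$
\Phi_q(\rho)=\left(\int_{1-\rho}^1\varphi(\beta)^q\,d\beta\right)^{1/q}.
$$

### 4.1 Estimation scheme

We give three versions, all with $\gamma=0$.

**(i) Non-negative losses.** Run (5)–(6) with the scale $\tau=\sigma\rho^{1/2-1/p}$ in place of $\sigma$. This uses $n$ samples and two registers.

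**(ii) Signed losses with unknown location.** Partition $\mathbb R$ into half-open cells of length $150\sigma$. Run the two-counter Misra–Gries algorithm [14] on the cells of the first $n$ samples. It stores at most two cells. Each cell's counter, taken to be zero if the cell is not stored, is at most its true count and at least that count minus $n/3$.

Let $c$ be the midpoint of a cell with the largest counter, and put
$$
Z^+=[X-c]^+,\qquad Z^-=[c-X]^+,\qquad\tilde\varphi(\beta)=[K-\varphi(1-\beta)]^+,
$$
with $\tilde\varphi(0)=0$. Estimate the three unknown terms of
$$
c+\mathrm S_\varphi(Z^+)+\mathrm S_{\tilde\varphi}(Z^-)-K\,\mathbb EZ^- \tag{7}
$$
by version (i), each from $n$ fresh samples. The last term corresponds to the constant weight $K$. This uses $4n$ samples and $O(1)$ registers.

**(iii) Non-negative losses with unknown $p$ and $\sigma$.** As in the trimmed mean of [13], we truncate at an order statistic. Let $\widehat B$ be the $\lceil32n\rho\rceil$th largest of the first $n$ samples, and let $Y=\min(X,\widehat B)$. Let $\hat\tau^2$ be twice the average of $Y^2$ over the next $n$ samples. Run (5)–(6) with scale $\hat\tau$ on $n$ further samples of $Y$, returning $0$ if $\hat\tau=0$. This uses $3n$ samples and $O(n\rho)$ registers, that is, $O(\log(1/\delta))$ registers at confidence $1-\delta$.

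### 4.2 Concentration bounds

**Theorem 2 (SRM concentration: heavy-tailed case).** *Let $\widehat{\mathrm S}$ be the output of the corresponding version above, with $\rho\in[1/n,1]$.*

**(i)** *If $X\ge0$ and $\mathbb EX^p\le\sigma^p$, then*
$$\mathbb P\big(|\widehat{\mathrm S}-\mathrm S|>10\sigma\Phi_q(\rho)\big)\le2e^{-n\rho}.$$

**(ii)** *If $\mathbb E|X-\mathbb EX|^p\le\sigma^p$ and $\rho\le1/10$, then*
$$\mathbb P\big(|\widehat{\mathrm S}-\mathrm S|>C\sigma\Phi_q(\rho)\big)\le7e^{-n\rho}.$$

**(iii)** *If $X\ge0$, $\mathbb EX^p\le\sigma^p$ and $\rho\le1/128$, then*
$$\mathbb P\big(|\widehat{\mathrm S}-\mathrm S|>27\sigma\Phi_q(\rho)\big)\le6e^{-n\rho}.$$

*Proof.* See Section 6.2.

The next result holds for all estimators, whatever their memory.

**Theorem 3 (SRM estimation: lower bounds).** *Let $0<\rho\le1/2$, and let $\widehat{\mathrm S}$ be any estimator based on $n$ samples.*

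**(i)** *Some $X\ge0$ with $\mathbb EX^p\le\sigma^p$ satisfies*
$$\mathbb P\big(|\widehat{\mathrm S}-\mathrm S|\ge\tfrac12\sigma\Phi_q(\rho)\big)\ge\tfrac14e^{-2n\rho}.$$

**(ii)** *For each $a\in[\rho,1/2]$, some $X$ obeying (A1) satisfies*
$$\mathbb P\big(|\widehat{\mathrm S}-\mathrm S|\ge\tfrac12\sigma a^\gamma\varphi(1-a)\sqrt\rho\big)\ge\tfrac14e^{-2n\rho}.$$

*Proof.* See Section 6.3.

To obtain (2), let $e^{-n/2}\le\delta\le1/16$. Apply Theorem 2(i) with $\rho=\log(2/\delta)/n$, and Theorem 3(i) with $\rho=\log(1/\delta)/(5n)$. Monotonicity of $\varphi$ gives $\Phi_q(r\rho)\le r^{1/q}\Phi_q(\rho)$ for $r\ge1$, so the two errors agree up to a universal constant.

**Remark 1.** Part (ii) shows that Theorem 1 also has the optimal order under lighter tails in standard examples. For CVaR at a level $\alpha\in[1/2,1-\rho]$, both bounds have order $\sigma(1-\alpha)^{\gamma-1}\sqrt\rho$. For $\varphi(\beta)\propto(1-\beta)^{-\kappa}$ with fixed $0<\kappa<\gamma+1/2$ and $\kappa\ne\gamma$, both have order $\sigma\rho^{\min(1/2,\,1/2+\gamma-\kappa)}$. At $\kappa=\gamma$ they differ by a logarithm.

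## 5 Asymptotic efficiency

We now remove the constant-factor loss relative to the empirical SRM. We work under the usual hypotheses of the central limit theorem for L-statistics [18].

**(A2)** $\mathbb EX^2<\infty$, the function $\varphi$ is bounded, and $\varphi$ and $\beta\mapsto\mathrm V_\beta$ have no common discontinuity in $(0,1)$.

Define $\varphi$ at $0$ and $1$ by continuity, and let $C_1=\varphi(1)$.

### 5.1 Estimation scheme

Suppose first that $X\ge0$ and $\varphi(0)=0$. By (4),
$$
\mathrm S=\int_0^{C_1}\!\int_0^\infty\min(u(s),G(x))\,dx\,ds.
$$
A short pilot sample decides, on most of this domain, which argument of the minimum is smaller. There the integral is either known or linear in the distribution. The moving quantile handles the rest.

Let $n_0=\lceil\log n\rceil$ and $\xi=n_0^{-1/4}$. Let $\widehat G$ be the empirical survival function of the first $n_0$ samples. For each positive integer $k\le n_0^{1/6}$, put $m=k^4$, $b_i=i/k^3$ for $0\le i\le m$, and $b_{m+1}=\infty$. Only the values of $\widehat G$ on these grids are stored.

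For $0\le i\le m$, split $[0,C_1)$ into the consecutive intervals
$$
H_i=\{u>\widehat G(b_i)+\xi\},\quad J_i=\{\widehat G(b_{i+1})-\xi\le u\le\widehat G(b_i)+\xi\},\quad D_i=\{u<\widehat G(b_{i+1})-\xi\}.
$$
Select the largest $k$ for which
$$
\sum_{i<m}|J_i|\le3C_1. \tag{8}
$$
The value $k=1$ always qualifies. Define
$$
y^{(i)}=\min([y-b_i]^+,\,b_{i+1}-b_i),\qquad\varphi_i=\min([\varphi-|H_i|]^+,\,|J_i|),\qquad\psi_n(y)=\sum_{i=0}^m|H_i|\,y^{(i)}.
$$

Divide the remaining $n'=n-n_0$ samples into consecutive blocks of sizes $N_i=\lfloor n'/(2m)\rfloor$ for $i<m$, and $N_m=\lfloor n'/2\rfloor$. On block $i$, estimate $\mathrm S_{\varphi_i}(X^{(i)})$ by (5)–(6), with $\gamma=0$ and $\rho=1/N_i$. Use the scale $k^{-3}$ if $i<m$, and the scale $1$ if $i=m$. Calling the result $\widehat{\mathrm S}^{(i)}$, output
$$
\widetilde{\mathrm S}_n=\frac1{n'}\sum_{t>n_0}\psi_n(X_t)+\frac1{k^3}\sum_{i<m}\int_{D_i}u(s)\,ds+\sum_{i=0}^m\widehat{\mathrm S}^{(i)}. \tag{9}
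$$

If $\varphi(0)>0$, apply this to $\varphi-\varphi(0)$ and add $\varphi(0)$ times the sample mean. For signed $X$, expression (7) with $c=0$ and $K=C_1$ equals $\mathrm S$. Estimate its terms side by side on the same stream, using the sample mean for $\mathbb EZ^-$.

### 5.2 Limit distribution

**Theorem 4 (SRM estimation: efficiency with logarithmic memory).** *Assume (A2), and let $\psi(y)=\int_0^y\varphi(F(x))\,dx$. The scheme above has a one-pass implementation with $O(\log n)$ bits for which*
$$
\widetilde{\mathrm S}_n-\mathrm S=\frac1n\sum_{t=1}^n\big(\psi(X_t)-\mathbb E\psi(X)\big)+o_{\mathbb P}(n^{-1/2}).
$$
*In particular, $\sqrt n(\widetilde{\mathrm S}_n-\mathrm S)$ is asymptotically normal with mean zero and variance*
$$
\iint\varphi(F(x))\,\varphi(F(y))\,\big(F(\min(x,y))-F(x)F(y)\big)\,dx\,dy.
$$

*Proof.* See Section 6.4.

This is the asymptotic variance of the empirical SRM [18], and the scheme needs no information about the distribution. The order of the memory cannot be reduced: merely reporting every constant in $[0,1]$ to within $O(n^{-1/2})$ takes $\frac12\log_2n-O(1)$ bits.

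## 6 Convergence proofs

### 6.1 Proof of Theorem 1

We first prove a deterministic bound on the cost of following a rising target, and then a concentration bound for truncated losses. Write $L_t(x)=u_tx+[Y_t-x]^+$.

**Lemma 1 (Cost of tracking).** *Let $1\ge u_1\ge\dots\ge u_n\ge\rho\ge1/n$, and let $Y_1,\dots,Y_n\in[0,B]$ be arbitrary. Suppose that $0=v_0\le v_1\le\dots\le v_n$ and*
$$
\sum_{t=1}^nu_t^{1-2\gamma}(v_t^2-v_{t-1}^2)\le\sigma^2. \tag{10}
$$
*Then the iterates (5) satisfy*
$$
\sum_{t=1}^nu_t^{-\gamma}\big(L_t(x_t)-L_t(v_t)\big)\le\tfrac52\sigma\sqrt n.
$$

*Proof.* Let $I_t=\mathbb I\{Y_t>x_t\}$, $g_t=u_t-I_t$ and $w_t=u_t^{1-2\gamma}$. Then $g_t$ is a subgradient of $L_t$ at $x_t$, and $x_{t+1}=[x_t-\theta u_t^{\gamma-1}g_t]^+$. Taking the positive part does not increase the distance to $v_t$. Expanding the square and using convexity therefore gives
$$
u_t^{-\gamma}\big(L_t(x_t)-L_t(v_t)\big)\le\frac{w_t}{2\theta}\Big((x_t-v_t)^2-(x_{t+1}-v_t)^2\Big)+\frac{\theta g_t^2}{2u_t}. \tag{11}
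$$

The weights $w_t$ are non-increasing and $x_1=v_0$, so
$$
\begin{aligned}
\sum_tw_t\big((x_t-v_t)^2-(x_{t+1}-v_t)^2\big)&\le\sum_tw_t\big((x_t-v_t)^2-(x_t-v_{t-1})^2\big)\\
&=\sum_tw_t\big(v_t^2-v_{t-1}^2-2x_t(v_t-v_{t-1})\big)\le\sigma^2.
\end{aligned}
$$
The last step uses $x_t\ge0$, $v_t\ge v_{t-1}$ and (10).

For the remaining term of (11), note that $g_t^2/u_t\le I_t/u_t+1$. Also, (5) gives $\theta(I_t/u_t-1)\le u_t^{-\gamma}(x_{t+1}-x_t)$. Since $u_t^{-\gamma}$ is non-decreasing and $x_t\ge0$, summation by parts yields
$$
\theta\sum_t\frac{g_t^2}{u_t}\le2n\theta+\sum_tu_t^{-\gamma}(x_{t+1}-x_t)\le2n\theta+\rho^{-\gamma}x_{n+1}.
$$
The iterate increases only when it is below $B$, and then by at most $\theta\rho^{\gamma-1}$. Hence
$$
\rho^{-\gamma}x_{n+1}\le\sigma/\sqrt\rho+\theta/\rho\le2\sigma\sqrt n.
$$
The sum of (11) over $t$ is thus at most $\frac12\sigma\sqrt n+2\sigma\sqrt n$. ∎

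**Lemma 2 (Truncated SRM concentration).** *Let $Y\in[0,B]$ satisfy (A1), and let $\mathrm S'=\mathrm S_{\min(\varphi,K)}(Y)$. Run (5)–(6) on i.i.d. copies of $Y$. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$
|\widehat{\mathrm S}_n-\mathrm S'|\le\sigma A\left(\frac{5.5}{\sqrt n}+\sqrt{\frac{2\ell}n}+\frac\ell{3n\sqrt\rho}\right).
$$
*For $\ell=n\rho$, the right side is at most $7.25\,\sigma A\sqrt\rho$.*

*Proof.* The case $K=0$ is trivial. In this proof $G$, $\mathrm V$ and $T$ refer to $Y$. Since $\min(a,G)\le a^{2\gamma}G^{1-2\gamma}$ where $G>0$, (A1) and the Cauchy–Schwarz inequality give
$$
\int_{1-a}^1\mathrm V_\beta^2\,d\beta=\int_0^\infty2x\min(a,G(x))\,dx\le\sigma^2a^{2\gamma},\qquad T(a)\le\sigma a^{\gamma+1/2}. \tag{12}
$$

*Quadrature error.* Let $h(a)=a^{-\gamma}T(a)$. As $T'\ge0$, we have almost everywhere
$$
|h'(a)|\le h'(a)+2\gamma a^{-\gamma-1}T(a)\le h'(a)+\sigma a^{-1/2}.
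$$
So the total variation of $h$ on $(0,1]$ is at most $h(1)+2\sigma\le3\sigma$. The substitution $r=\int_0^su^\gamma$ turns $\mathrm S'=\int_0^KT(u(s))\,ds$ into $\int_0^Ah(u(s(r)))\,dr$. Because $r\mapsto u(s(r))$ is monotone, the left Riemann sum satisfies
$$
\Big|\mathrm S'-\frac An\sum_th(u_t)\Big|\le\frac{3\sigma A}n. \tag{13}
$$

*Upper deviation.* Realize $Y_t=\mathrm V_{U_t}$ with independent uniform variables $U_t$. Put $\chi_t=\mathbb I\{U_t>1-u_t\}$ and $v_t=\mathrm V_{1-u_t}$. For $0\le x<v_t$ we have $G(x)>u_t$, so (A1) implies (10).

Let $W_t=u_t^{-\gamma}[Y_t-v_t]^+$. By (4),
$$
u_t^{-\gamma}L_t(v_t)=h(u_t)+W_t-\mathbb EW_t.
$$
The $W_t$ are independent and satisfy $0\le W_t\le u_t^{-\gamma}Y_t\chi_t\le\sigma/\sqrt\rho$. By (12), $\mathbb EW_t^2\le\sigma^2$. Lemma 1 and Bernstein's inequality [5, Theorem 2.10] give, with probability at least $1-e^{-\ell}$,
$$
\sum_t\big(u_t^{-\gamma}L_t(x_t)-h(u_t)\big)\le\tfrac52\sigma\sqrt n+\sigma\sqrt{2n\ell}+\frac{\sigma\ell}{3\sqrt\rho}. \tag{14}
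$$

*Lower deviation.* Let $\mathbb E_t$ denote expectation given $U_1,\dots,U_{t-1}$, and put $Q_t=u_t^{-\gamma}\chi_t[Y_t-x_t]^+$. Then $\mathbb E_tQ_t\ge u_t^{-\gamma}(T(u_t)-u_tx_t)$, so
$$
u_t^{-\gamma}L_t(x_t)\ge u_t^{1-\gamma}x_t+Q_t\ge h(u_t)+Q_t-\mathbb E_tQ_t.
$$
Since $x_t\ge0$, (12) gives $\mathbb E_tQ_t^2\le\sigma^2$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ then yields
$$
\mathbb E_t\,e^{-\lambda(Q_t-\mathbb E_tQ_t)}\le e^{\lambda^2\sigma^2/2},\qquad\lambda>0.
$$
By iterated conditioning and Markov's inequality, with probability at least $1-e^{-\ell}$,
$$
\sum_t\big(u_t^{-\gamma}L_t(x_t)-h(u_t)\big)\ge-\sigma\sqrt{2n\ell}. \tag{15}
$$
Multiply (14) and (15) by $A/n$ and combine with (13). The final claim follows from $1/n\le\rho$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $Y=\min(X,B)$ with $\ell=n\rho$. It remains to bound the truncation bias. With $G$ and $T$ now referring to $X$,
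$$
0\le\mathrm S-\mathrm S'\le\int_K^\infty T(u(s))\,ds+K\int_B^\infty G(x)\,dx.
$$
If $\gamma=1/2$, the last integral vanishes. Otherwise (A1) gives $B^2G(B)^{1-2\gamma}\le\sigma^2$, that is, $G(B)\le\rho$. Therefore
$$
\int_B^\infty G(x)\,dx\le\frac{\rho^{2\gamma}\sigma^2}{2B}=\tfrac12\sigma\rho^{\gamma+1/2}.
$$
The bound (12) holds for $X$ as well, and $K\rho^\gamma\le A$. Hence
$$
\mathrm S-\mathrm S'\le\sigma\int_K^\infty u(s)^{\gamma+1/2}ds+\tfrac12\sigma A\sqrt\rho. \tag{16}
$$
By (3), $R_\gamma(\rho)=A\sqrt\rho+\int_K^\infty u(s)^{\gamma+1/2}ds$, and the theorem follows. ∎

### 6.2 Proof of Theorem 2

Write $\Phi=\Phi_q(\rho)$. Here $A=K$, and monotonicity gives $K\rho^{1/q}\le\Phi$. The function $[\varphi-K]^+$ vanishes on $[0,1-\rho]$. So if $X\ge0$ and $\mathbb EX^p\le\sigma^p$, Hölder's inequality shows that for every $b\ge0$,
$$
0\le\mathrm S-\mathrm S_{\min(\varphi,K)}(\min(X,b))\le\sigma\Phi+K\,\mathbb E[X-b]^+. \tag{17}
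$$

**(i)** The truncation level is $B=\tau/\sqrt\rho=\sigma\rho^{-1/p}$. We have
$$
\mathbb E\min(X,B)^2\le\sigma^pB^{2-p}=\tau^2,\qquad\mathbb E[X-B]^+\le\sigma^pB^{1-p}=\sigma\rho^{1/q}.
$$
Lemma 2 contributes an error of at most $7.25K\tau\sqrt\rho=7.25K\sigma\rho^{1/q}\le7.25\sigma\Phi$. The bias (17) is at most $2\sigma\Phi$.

**(ii)** Call a sample *bad* if it lies more than $75\sigma$ from $\mathbb EX$. This has probability at most $1/75$. The probability that at least $n/10$ of the first $n$ samples are bad is at most $(10e/75)^{n/10}\le e^{-n/10}\le e^{-n\rho}$.

Suppose that fewer are bad. The interval $[\mathbb EX-75\sigma,\mathbb EX+75\sigma]$ meets two cells, one of which receives at least $0.45n$ samples. Its counter is at least $0.45n-n/3>n/10$. Every cell that misses the interval has a counter below $n/10$. The selected cell therefore meets the interval, so $|c-\mathbb EX|\le150\sigma$. Conditionally on $c$, both $Z^+$ and $Z^-$ have $L^p$ norm at most $151\sigma$, and we run version (i) with this bound.

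For almost every $\beta$, $\mathrm V_\beta(X)=c+\mathrm V_\beta(Z^+)-\mathrm V_{1-\beta}(Z^-)$. It follows that (7) exceeds $\mathrm S$ by exactly
$$
\int_0^1[\varphi(1-\beta)-K]^+\,\mathrm V_\beta(Z^-)\,d\beta,
$$
which is at most $151\sigma\Phi$ by Hölder's inequality. For the weights $\tilde\varphi$ and $K$, the analogue of $\Phi$ is at most $K\rho^{1/q}\le\Phi$. Three applications of part (i) give the claim, with $C=31\cdot151$.

**(iii)** Realize $X_t=\mathrm V_{U_t}$. Then $\widehat B=\mathrm V_{1-W}$, where $W$ is the $\lceil32n\rho\rceil$th smallest of $1-U_1,\dots,1-U_n$. Binomial Chernoff bounds give
$$
\mathbb P(W<8\rho)\le(e/4)^{32n\rho}\le e^{-n\rho},\qquad\mathbb P(W>128\rho)\le e^{-16n\rho}.
$$
Condition on a first block with $8\rho\le W\le128\rho$. Then $\mathbb P(X\ge\widehat B)\ge8\rho$ and $\mathbb P(X>\widehat B)\le128\rho$. By Markov's inequality, $\widehat B\le\sigma\rho^{-1/p}$. Consequently,
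$$
8\rho\widehat B^2\le\mathbb EY^2\le\sigma^2\rho^{1-2/p},\qquad\mathbb E[X-\widehat B]^+\le\sigma(128\rho)^{1/q}\le11.4\,\sigma\rho^{1/q}.
$$
The bias (17) is thus at most $12.4\sigma\Phi$. This finishes the case $\widehat B=0$.

Otherwise the second block supplies $n$ variables $Y_t^2/\widehat B^2\in[0,1]$, whose sum has mean at least $8n\rho$. By the multiplicative Chernoff bounds, $\mathbb EY^2\le\hat\tau^2\le4\mathbb EY^2$ with probability at least $1-2e^{-n\rho}$. On this event $\widehat B\le\hat\tau/\sqrt\rho$, so Lemma 2 applies to the third block. It contributes an error of at most $7.25K\hat\tau\sqrt\rho\le14.5\sigma\Phi$. Adding the errors and the failure probabilities proves the claim. ∎

### 6.3 Proof of Theorem 3

We use the two-point method, as in mean estimation [7]. Suppose that two laws have Kullback–Leibler divergence at most $2\rho$, and that their SRMs differ by at least $\Delta$. By the Bretagnolle–Huber inequality [19, Lemma 2.6], the two error probabilities of any test based on $n$ samples sum to at least $\frac12e^{-2n\rho}$. So under one of the laws, any estimator errs by at least $\Delta/2$ with probability at least $\frac14e^{-2n\rho}$.

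**(i)** Compare the point mass at $0$ with the law of
$$
\sigma\left(\frac{\varphi(U)}{\Phi_q(\rho)}\right)^{q-1}\mathbb I\{U>1-\rho\},
$$
where $U$ is uniform. The second law has $p$th moment $\sigma^p$. The expression is non-decreasing in $U$, so its SRM is $\sigma\Phi_q(\rho)$. The divergence of the first law from the second is at most $-\log(1-\rho)\le2\rho$.

**(ii)** Let $b=\sigma a^{\gamma-1/2}$ and $a'=a-\sqrt{a\rho}$. Compare the laws on $\{0,b\}$ that give $b$ the masses $a'$ and $a$. Both satisfy (A1), and the divergence is at most $(a-a')^2/(a(1-a))\le2\rho$. Their SRMs differ by
$$
b\int_{1-a}^{1-a'}\varphi(\beta)\,d\beta\ge\sigma a^\gamma\varphi(1-a)\sqrt\rho.\qquad∎
$$

### 6.4 Proof of Theorem 4

Assume first that $X\ge0$, $\varphi(0)=0$ and $C_1>0$; a zero weight needs no estimation. By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $\mathcal E=\{\sup|\widehat G-G|\le\xi\}$ has probability tending to one. We work on $\mathcal E$.

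*The selected grid becomes fine.* Fix $k$. We have
$$
J_i\subseteq\{s\in[0,C_1):G(b_{i+1})-2\xi\le u(s)\le G(b_i)+2\xi\}.
$$
As $\xi\downarrow0$, the sum over $i<m$ of the measures of the sets on the right decreases to
$$
\int_0^{C_1}\#\{i<m:G(b_{i+1})\le u(s)\le G(b_i)\}\,ds. \tag{18}
$$
The count exceeds two only if $G$ is constant and equal to $u(s)$ on some $[b_j,b_{j+1}]$. For $0<s<C_1$ we have $0<u(s)<1$, so the quantile function then jumps at $1-u(s)$.

Only finitely many values of $u$ arise in this way. If $u$ took one of them, say $a$, on a set of positive measure, then $\varphi$ would also jump at $1-a$, contradicting (A2). Hence (18) is at most $2C_1$, and this $k$ satisfies (8) for all large $n$.

It follows that the selected $k$ tends to infinity, uniformly on $\mathcal E$. In particular, $\mathbb E([X-k]^+)^2\le1$ for large $n$. Since $u>0$ on $[0,C_1)$, we also have
$$
|J_m|\le|\{s\in[0,C_1):u(s)\le G(k)+2\xi\}|\to0.
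$$

*The decomposition is exact.* For $x\in[b_i,b_{i+1})$, we have $u>G(x)$ on $H_i$ and $u<G(x)$ on $D_i$. The set $D_m$ is empty. Splitting the double integral for $\mathrm S$ accordingly gives, conditionally on the pilot,
$$
\mathrm S=\mathbb E\psi_n(X)+\frac1{k^3}\sum_{i<m}\int_{D_i}u(s)\,ds+\sum_{i=0}^m\mathrm S_{\varphi_i}(X^{(i)}). \tag{19}
$$

*The moving-quantile errors are negligible.* Let $\sigma_i$ be the scale used on block $i$. For large $n$, $X^{(i)}$ satisfies (A1) with $\gamma=0$ and this scale. Moreover, $\varphi_i\le|J_i|$. Integrating the tail bound of Lemma 2 with $\rho=1/N_i$, and adding (16), gives
$$
\mathbb E\big|\widehat{\mathrm S}^{(i)}-\mathrm S_{\varphi_i}(X^{(i)})\big|\le C\sigma_i|J_i|/\sqrt{N_i},
$$
again conditionally on the pilot. By (8) and $m=k^4$, the sum over $i$ is at most
$$
\frac C{\sqrt n}\left(\frac{C_1}k+|J_m|\right)=o(n^{-1/2}).
$$

*The linear term has the right limit.* By (3), $|H_i|\le\varphi(F(x))\le|H_i|+|J_i|$ for $x\in[b_i,b_{i+1})$. Integrating in $x$ gives
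$$
|\psi(y)-\psi_n(y)|\le3C_1k^{-3}+|J_m|\,[y-k]^+.
$$
Thus $\psi_n\to\psi$ in $L^2(F)$. By Chebyshev's inequality, conditionally on the pilot, the centered averages of $\psi_n(X_t)$ and $\psi(X_t)$ over $t>n_0$ differ by $o_{\mathbb P}(n^{-1/2})$. Restoring the $n_0$ pilot terms to the latter average also changes it by $o_{\mathbb P}(n^{-1/2})$. Subtracting (19) from (9) now proves the expansion.

*The general case.* Adding back $\varphi(0)$ times the sample mean adds $\varphi(0)y$ to $\psi(y)$, as required. For signed $X$, the pairs $(\varphi,Z^+)$ and $(\tilde\varphi,Z^-)$ inherit (A2), so their expansions add. At $y<0$ the resulting function is
$$
\int_0^{-y}\big(\tilde\varphi(\mathbb P(Z^-\le x))-C_1\big)dx=-\int_0^{-y}\varphi(\mathbb P(X<-x))\,dx=\psi(y).
$$
Since $\psi$ is Lipschitz, the central limit theorem applies. The displayed variance is $\operatorname{Var}\psi(X)$, by Hoeffding's covariance identity. Appendix A verifies the memory bound. ∎

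## 7 Conclusions

A spectral risk measure depends on a continuum of quantiles, but an estimator needs to hold only one at a time. Two registers attain the minimax deviation bound for every coherent SRM under a moment of order $p\in(1,2]$. For bounded weights, $O(\log n)$ bits attain the asymptotic variance of the empirical SRM.

Two questions remain. Under lighter tails, our bounds differ by a logarithm for borderline weights (Remark 1), and we do not know whether bounded memory forces any loss there. Also, the remainder in Theorem 4 vanishes slowly, and a finite-sample trade-off between memory and excess variance would be useful.

## A Finite precision

Consider (5)–(6) with $\gamma=0$, and replace $u_t$ by $u_t'=n/\lfloor n/u_t\rfloor$. The new levels are non-increasing and lie in $[\rho,1]$, so Lemma 1, (14) and (15) hold for them. We have $1\le u_t'/u_t\le1+1/n$, and $T$ is concave with $T(0)=0$. Hence $0\le T(u_t')-T(u_t)\le\sigma/n$, which adds at most $\sigma A/n$ to (13).

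Each iterate is now an integer multiple of $\theta/n$ in $[0,B+\theta/\rho]\subseteq[0,2n\theta]$. Each summand in (6) lies in $[0,3n\theta]$. Rounding the summands to multiples of $\theta/n$ changes the estimate by at most $A\theta/n$. Both registers therefore need $O(\log n)$ bits, and the total additional error is at most $2\sigma A/n$.

In Section 5, the pilot uses $O(n_0^{5/6})$ counters of $O(\log n_0)$ bits each, which is $o(\log n)$ bits in total. These counters and $\varphi$ determine $k$ and all the sets $H_i,J_i,D_i$. The blocks are processed in turn, so they reuse the same two registers.

For the sums in (9), clip the samples to $[-n,n]$. This changes no sample with probability at least $1-\mathbb EX^2/n$. Then round each $\psi_n(X_t)$ and each $\widehat{\mathrm S}^{(i)}$ to a multiple of $1/n$, and treat the sample means in the same way. Each sum needs $O(\log n)$ bits, and the total rounding error is $O(m/n)=o(n^{-1/2})$.
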